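\documentclass[letterpaper,9pt,twocolumn]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage[left=16mm,right=16mm,top=19mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vb}{\vec{\beta}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Epidemic Population Games With an Average Budget:\\ Optimal Waves Under Long-Lasting Immunity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\bfseries\noindent\textit{Abstract}---Payoff mechanisms for epidemic population games steer an SIRS epidemic to the best endemic equilibrium that a budget can sustain. We ask how low the time-averaged prevalence can be when the budget bounds the time averages of the rewards and of the agents' intrinsic costs. We assume that no strategy eliminates the disease and that the population adopts any strategy that is kept strictly best. In the limit of slow loss of immunity (through waning and births), we find the exact answer for every disease death rate. We attain it, to any accuracy, with a switched mechanism that does not depend on the revision protocol. The mechanism produces recurrent waves: it leaves each outbreak unmitigated and then tightens as immunity wanes. If the death rate is positive, the limiting optimum is strictly better than every affordable equilibrium, even permanent use of the safest strategy, and policies with vanishing peaks cannot approach it. For a fixed rate of immunity loss, we find the exact worst-case value over protocols. We also show that a permanently minimal transmission rate is optimal among all transmission signals, for all values of the other parameters, if and only if the death rate is at most the rate of immunity loss.\par}

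\section{INTRODUCTION}

An epidemic population game (EPG)~\cite{MCL,CML} couples a susceptible-infectious-recovered-susceptible (SIRS) model to a large population of agents who keep revising their behavior. There are $n\ge2$ strategies, and the safer ones cost more. A planner offers a reward vector $r(t)$, and the agents react to the payoff
\begin{equation}
p(t):=r(t)-c,
\end{equation}
where $c$ lists the intrinsic costs. The planner has a budget $c^*$ per unit time, does not know how the agents revise, and wants as little infection as possible in the long run.

\subsection{Brief Overview of~\cite{MCL,CML}}

Martins, Cert\'orio and La~\cite{MCL} designed a payoff mechanism that drives the infectious fraction $I(t)$ to $I^*$, the lowest endemic level that $c^*$ can sustain. It works for a large class of Nash stationary, $\delta$-passive protocols, and its Lyapunov function bounds the peak of $I(t)$. Cert\'orio, Martins and La~\cite{CML} extended this to a positive disease death rate $\delta$. They assume, among other things, that $\delta<\omega$, where $\omega$ is the rate at which waning and births erode the population's immunity. They measure a policy's cost by the time average of the rewards paid, which tends to $c^*$.

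The level $I^*$ is optimal among equilibria. This leaves open how much better a planner can do with the same average cost.

\subsection{Contributions and Comparison to~\cite{CML}}

Let $J(c^*)$ be the infimum of the time-averaged prevalence over all reward signals that respect the average budget (Definition~\ref{def:adm}). Throughout, no strategy can eliminate the disease, and the protocol satisfies a condition weaker than those in~\cite{CML}.

{\bf(1)} We determine $\lim_{\omega\to0}J(c^*)/\omega$ for every $\delta\ge0$ (Theorem~\ref{thm:main}). It is given by a one-parameter family of convex programs. The lower bound covers all measurable transmission signals. The matching mechanism shares time between at most two regimes. Each is either no intervention or a periodic wave, in which the outbreak runs unmitigated and the budget is spent afterwards at a nondecreasing rate.

{\bf(2)} For $\delta>0$, this limit is strictly lower than what any time-sharing of equilibria achieves. Approaching it requires peaks that do not vanish with $\omega$ (Corollary~\ref{cor:peak}). Since $I^*=O(\omega)$, a design goal such as $I(t)\le1.3\,I^*$ in~\cite{CML} therefore has a price in long-run deaths when $\omega$ is small.

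{\bf(3)} For every fixed $\omega$, we find the exact worst case of $J(c^*)$ over protocols (Theorem~\ref{thm:worst}). It is strictly below $I^*$ for every budget covered by~\cite[Theorem~1]{CML}.

{\bf(4)} The condition $\delta\le\omega$ is the exact one under which, whatever the other parameters, no transmission signal improves on permanent use of the safest strategy (Theorem~\ref{thm:threshold}).

Items (1) and (2) are asymptotic, and for $\delta>0$ they concern parameters outside the range $\delta<\omega$ of~\cite{CML}. We do not compute $J$ for a given protocol at a fixed $\omega$. Our rewards are piecewise constant, whereas those in~\cite{CML} come from a Lipschitz differential equation.

\subsection{Related Literature}

Later work on EPGs treats perturbed best responses~\cite{Park} and general exogenous systems~\cite{CMLA}. Its aim remains convergence to an equilibrium.

For a single SIR outbreak and a finite total budget, Britton and Leskel\"a~\cite{BL} proved that one lockdown of maximal strength is optimal. They name nonlinear costs and unlimited total budgets as cases that may behave differently. Optimal lockdowns with waning immunity are studied in~\cite{Goenka}. M\"uller et al.~\cite{Muller} found that intermediate levels of steady mitigation are inefficient in an SIRS model, which is related to the concavity used in Theorem~\ref{thm:worst}. Closest to our conclusions, Grass et al.~\cite{Grass} computed instances of a richer model in which perpetual waves are optimal. We know of no earlier determination of the budget-constrained long-run optimum for an SIRS model. That lower transmission can enlarge a single SIR epidemic is shown in~\cite{CP,BL}.

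Several of our tools have precedents. Improving on a steady state by slow switching is classical in periodic control~\cite{Gilbert}; see~\cite{BRT} for scalar systems with an integral constraint. Jard\'on-Kojakhmetov et al.~\cite{JKPS} describe the uncontrolled model with slow waning by alternating a final-size map with an entry-exit map, and our waves are controlled versions of their orbits. Artstein and Bright~\cite{AB} reduce planar long-run problems to periodic ones. Our direct argument cuts out loops by the rainflow rule of fatigue analysis~\cite{Rychlik}.

\section{EVOLUTIONARY DYNAMICS MODEL (EDM)}

The population state $x(t)$ lies in the probability simplex $\X\subset\mathbb{R}^n$, whose vertices are $e_1,\dots,e_n$. A Lipschitz revision protocol $\cT:\X\times\mathbb{R}^n\to[0,\bar\cT]^{n\times n}$ determines its motion~\cite{Sandholm}:
\begin{equation}\tag{EDM}
\dot x_i=\sum_{k\ne i}\big(x_k\cT_{ki}(x,p)-x_i\cT_{ik}(x,p)\big).
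\end{equation}
Put $\tc_i:=c_i-c_n$. Given a bonus $\eta>0$, we say that the planner \emph{promotes} strategy $i$ when $r=\tc+\eta e_i$. Then $i$ is the only best strategy, and $r'x\le\tc'x+\eta$.

\begin{assumption}\label{ass:resp}{\bf(Responsiveness)}
For every $i$ and $\eta>0$, the vertex $e_i$ is globally asymptotically stable for (EDM) when $i$ is promoted permanently.
\end{assumption}

Since $\X$ is compact, the convergence is uniform in $x(0)$.

\begin{remark}\rm
Every protocol allowed in~\cite{CML} is responsive, because at a constant payoff its $\delta$-storage function is a strict Lyapunov function for the best response. This includes Smith's protocol with any rate cap $\bar\cT>0$.
\end{remark}

\section{EPG WITH AN AVERAGE BUDGET}

\subsection{The SIRS Model and the Planner's Problem}

The transmission rate is $\cB(t):=\vb'x(t)$, where
\[
a:=\vb_1<\dots<\vb_n=:b,\qquad c_1>\dots>c_n .
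\]
Let $\gamma>0$, $\delta\ge0$, $\theta\ge0$ and $\psi\ge0$ be the rates of recovery, disease death, birth and waning. Set
\[
\sigma_0:=\gamma+\delta,\qquad\sigma:=\sigma_0+\theta,\qquad\omega:=\theta+\psi>0 .
\]
With $S:=1-I-R$, the normalized model of~\cite{CML} is
\begin{subequations}\label{eq:SIRS}
\begin{align}
\dot I&=\Gamma I,\qquad\Gamma:=\cB S+\delta I-\sigma,\\
\dot R&=(\gamma+\delta R)I-\omega R .
\end{align}
\end{subequations}
Initial states satisfy $I>0$ and $R,S\ge0$.

\begin{assumption}\label{ass:end}
As in~\cite{CML}, $\sigma<a$. When we let $\omega\to0$, we keep $\gamma,\delta,\vb,c$ fixed with $\sigma_0<a$, and $\theta\in[0,\omega]$ is arbitrary.
\end{assumption}

Write $\av{h}:=\limsup_{T\to\infty}T^{-1}\int_0^Th\,dt$.

\begin{definition}\label{def:adm}
A bounded measurable reward signal is \emph{admissible} for $c^*>0$ if
\[
\av{r'x}\le c^*\quad\text{and}\quad\av{\tc'x}\le c^* .
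\]
Given the protocol and the initial state, $J(c^*)$ is the infimum of $\av I$ over admissible signals.
\end{definition}

The second constraint prevents the planner from passing the cost of mitigation to the agents. The mechanism of~\cite{CML} satisfies both. The long-run per-capita rate of disease deaths is $\delta\av I$.

The cheapest way to produce a rate $\beta\in[a,b]$ costs
\[
C(\beta):=\min\{\tc'x\mid x\in\X,\ \vb'x=\beta\}.
\]
This function is convex, piecewise linear and strictly decreasing, with $C(b)=0$. We fix a minimizer $\xi(\beta)$ that is continuous in $\beta$. We also define
\[
m(R):=\frac{R}{\gamma+\delta R},\qquad\Lambda(R):=\int_0^R\frac{ds}{\gamma+\delta s}.
\]
The function $m$ is increasing and concave, and strictly concave if $\delta>0$. From (\ref{eq:SIRS}),
\begin{equation}\label{eq:avg}
\tfrac{d}{dt}\Lambda(R)=I-\omega m(R),\quad\text{so}\quad\av I=\omega\av{m(R)} .
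\end{equation}

\subsection{Endemic Equilibria and a Lyapunov Function}\label{sec:eq}

An endemic equilibrium for $\cB\equiv\beta$ is characterized by
\[
R=\frac{\gamma I}{\omega-\delta I},\qquad\beta=\delta+\frac{\theta+\gamma+\delta R}{1-I-R}.
\]
On the interval of $I$ where $R,S>0$, the first formula makes $R$ increasing and convex in $I$, so $1/S$ is increasing and strictly convex. Hence $\beta$ is a strictly convex function of $I$ with positive derivative, and it runs from $\sigma$ to $\infty$. Each $\beta\in[a,b]$ thus has a unique endemic equilibrium $(\hat I_\beta,\hat R_\beta)$, and $\hat I_\beta$ is smooth, increasing and \emph{strictly concave} in $\beta$. As $\omega\to0$,
\[
\hat R_\beta=\rho_\beta+O(\omega),\quad\hat I_\beta=\omega m(\hat R_\beta),\quad\rho_\beta:=1-\frac{\sigma_0}{\beta}.
\]

Let $x^*$ minimize $\vb'x$ over $\X$ subject to $\tc'x\le c^*$, and let $\beta^*:=\vb'x^*$. The target in~\cite{CML} is $I^*:=\hat I_{\beta^*}$. We compare it with
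\begin{equation}\label{eq:Jo}
J^\circ(c^*):=\min\Big\{\sum_ix_i\hat I_{\vb_i}\ \Big|\ x\in\X,\ \tc'x\le c^*\Big\},
\end{equation}
and with $j^\circ:=\lim_{\omega\to0}J^\circ/\omega$, which is (\ref{eq:Jo}) with $m(\rho_{\vb_i})$ in place of $\hat I_{\vb_i}$.

We use the following variant of the Lyapunov functions in~\cite{ORegan,CML}:
\[
V_\beta:=\frac{I}{\hat I_\beta}-\ln I+\frac{\beta}{\hat I_\beta}\int_0^R\frac{s-\hat R_\beta}{\gamma+\delta s}\,ds .
\]
With $\tilde I:=I-\hat I_\beta$ and $\tilde R:=R-\hat R_\beta$, differentiation gives
\begin{multline*}
\hat I_\beta\dot V_\beta=-(\beta-\delta)\tilde I^2-\beta\omega\tilde R\,\big(m(R)-m(\hat R_\beta)\big)\\+(\cB-\beta)S\tilde I .
\end{multline*}
So there are $k_1,k_2>0$, depending only on the model parameters, with
\begin{equation}\label{eq:lyap}
\dot V_\beta\le-k_1(\tilde I^2+\tilde R^2)+k_2|\cB-\beta|,\quad\beta\in[a,b].
\end{equation}
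No relation between $\delta$ and $\omega$ is needed. Both $V_\beta+\ln I$ and $\partial_\beta V_\beta$ are bounded, and in particular $V_\beta$ is bounded below.

\section{WAVES AND MAIN RESULTS}

\subsection{Waves and Defining $j$}

For small $\omega$ there are two natural kinds of motion. In a trough, $I$ is negligible and $R$ decays exponentially. In an outbreak, $R$ rises in a negligible fraction of the time. Outbreaks are governed by
\[
\Psi(R):=(1-R)e^{(b-\delta)\Lambda(R)},
\]
which satisfies
\begin{equation}\label{eq:Psi}
\frac{d\Psi}{d\Lambda}=e^{(b-\delta)\Lambda}\big(b(1-R)-\sigma_0\big).
\end{equation}
Thus $\Psi$ increases from $1$ on $[0,\rho_b]$ and decreases to $0$ on $[\rho_b,1]$. For $y\in[0,\rho_b]$, let $f(y)$ be the point of $[\rho_b,1)$ with $\Psi(f(y))=\Psi(y)$. It is the immunity left by an unmitigated outbreak that starts from immunity $y$.

\begin{definition}
Let $w=(R^+,R^-,\beta)$, where $0<R^-\le R^+\le1$ and $\beta:[0,1]\to[a,b]$ is measurable. Put $\ell:=\ln(R^+/R^-)$, $R_w(u):=R^+e^{-\ell u}$, $S_w:=1-R_w$ and
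\[
Z_w(u):=\int_0^u\big(\sigma_0-\beta(s)S_w(s)\big)\,ds .
\]
We call $w$ a \emph{trough} if $Z_w\ge0$ on $[0,1]$ and $Z_w(1)=0$. A trough is a \emph{wave} if $\Psi(R^+)\ge\Psi(R^-)$. A wave is \emph{free} if $R^-<\rho_b$ and $R^+=f(R^-)$. The \emph{idle} wave has $R^\pm=\rho_b$ and $\beta\equiv b$.
\end{definition}

The function $Z_w$ is a rescaled depth of $\ln I$ below its starting level. Equilibria appear as waves with $R^+=R^-$. The cost and the scaled prevalence of a wave are
\[
K(w):=\int_0^1C(\beta)\,du,\qquad M(w):=\int_0^1m(R_w)\,du .
\]
For $k\ge0$ define
\begin{multline}\label{eq:j}
j(k):=\min\big\{\lambda M(w)+(1-\lambda)M(w')\ \big|\ \lambda\in[0,1],\\
w,w'\text{ waves},\ \lambda K(w)+(1-\lambda)K(w')\le k\big\}.
\end{multline}

To see that the minimum exists, let $\bar R_w:=\int_0^1R_w\,du$. The condition $Z_w(1)=0$ forces
\begin{equation}\label{eq:mean}
\rho_a\le\bar R_w\le\rho_b .
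\end{equation}
Since $\ell\bar R_w\le1$, we get $\ell\le1/\rho_a$ and $R^+\ge\rho_a$. The waves therefore form a compact set, with the weak-$*$ topology on $\beta$. On this set $M$ is continuous and $K$ is lower semicontinuous. A boundary point of the convex hull of a compact planar set is a combination of two points of the set. Hence mixing more than two waves does not lower (\ref{eq:j}), and $j$ is convex, nonincreasing, and continuous on $(0,\infty)$.

We also note a converse to (\ref{eq:mean}). If $R^-<R^+$ and (\ref{eq:mean}) holds, then the constant control
\begin{equation}\label{eq:const}
\beta^\circ:=\sigma_0/(1-\bar R_w)
\end{equation}
gives a trough. Its $Z_w$ is strictly concave, and so is positive on $(0,1)$.

\subsection{The Shape of Optimal Waves}

\begin{proposition}\label{prop:shape}
{\bf(i)} The mean $\bar R(y)$ of the profile with endpoints $(f(y),y)$ increases strictly from $0$ to $\rho_b$ on $(0,\rho_b]$. If $\bar R(y_\sharp)=\rho_a$, a free wave with $R^-=y$ exists exactly when $y_\sharp\le y<\rho_b$.

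{\bf(ii)} For every wave $w$ there is a wave $w'$, either idle or free with nonincreasing control, such that $K(w')\le K(w)$ and $M(w')\le M(w)$. The last inequality is strict if $\delta>0$ and $w$ is neither idle nor free.
\end{proposition}

\noindent{\bf Proof:} The function
\[
\varphi(R):=-R\,(\ln\Psi)'(R)=\frac{R}{1-R}-(b-\delta)m(R)
\]
is strictly convex, negative on $(0,\rho_b)$ and zero at $\rho_b$. For $\ell>0$,
\begin{equation}\label{eq:phi}
\int_0^1\varphi(R_w)\,du=\frac1\ell\ln\frac{\Psi(R^-)}{\Psi(R^+)} .
\end{equation}
We use the following fact twice. If $q$ has integral zero and changes sign once, from $+$ to $-$, then $\int hq\ge0$ for nonincreasing $h$, and $\int hq\le0$ for nondecreasing $h$. To see this, subtract from $h$ its value at the sign change.

(i) Let $R_1,R_2$ be the profiles for $y_1<y_2\le\rho_b$. Both have $\int\varphi(R_i)=0$, and $R_1-R_2$ changes sign once, from $+$ to $-$. If their means were equal, we would have
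\[
0=\int\big(\varphi(R_1)-\varphi(R_2)\big)>\int\varphi'(R_2)(R_1-R_2)\ge0 .
\]
So $\bar R(\cdot)$ is injective. It is continuous, tends to $0$ at $0$, and equals $\rho_b$ at $\rho_b$. The rest follows from (\ref{eq:mean}) and (\ref{eq:const}).

(ii) \emph{Making the control monotone.} If $\ell=0$, replace $\beta$ by its mean, which does not increase $K$. If $\ell>0$, replace $\beta$ by a cheapest trough control with the same endpoints. Here $S_w$ is strictly increasing, and it is positive because $\Psi(R^+)\ge\Psi(R^-)\ge1$.

Suppose that $\beta$ is not essentially nonincreasing on a component $(u_1,u_2)$ of $\{Z_w>0\}$. Then the component contains compact sets $E_1<E_2$ of positive measure with $\sup_{E_1}\beta<\beta_0<\inf_{E_2}\beta$ for some $\beta_0$. Add $\eps/(|E_1|S_w)$ to $\beta$ on $E_1$, and subtract $\eps/(|E_2|S_w)$ on $E_2$. For small $\eps$ this is again a trough. If $s<0$ is a subgradient of $C$ at $\beta_0$, the cost changes by at most
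\[
s\eps\Big(\frac1{|E_1|}\int_{E_1}\frac{du}{S_w}-\frac1{|E_2|}\int_{E_2}\frac{du}{S_w}\Big)<0,
\]
a contradiction. So $\beta$ is nonincreasing on each component. Since $Z_w$ vanishes at the ends of the component and is positive inside,
\[
\sigma_0/S_w(u_1)\ge\beta(u_1+)\ge\beta(u_2-)\ge\sigma_0/S_w(u_2).
\]
Almost everywhere on $\{Z_w=0\}$, $\beta$ equals the decreasing function $\sigma_0/S_w$. Hence $\beta$ is essentially nonincreasing on $[0,1]$.

\emph{Stretching the wave.} Suppose that $w$ is neither free nor idle, so that $\int\varphi(R_w)<0$. Keep the monotone control. For $\ell'>\ell$ let $R_{w'}(u):=Ae^{-\ell'u}$, with $A$ fixed by $\int\beta R_{w'}=\int\beta R_w$. Then $q:=\beta(R_{w'}-R_w)$ has integral zero and changes sign once, from $+$ to $-$. Thus $Z_{w'}\ge Z_w$ and $Z_{w'}(1)=0$, so $w'$ is a trough as long as $A\le1$.

As $\ell'$ grows, $A$ increases continuously and without bound. When $A\uparrow1$, the integral (\ref{eq:phi}) for $w'$ tends to $+\infty$. It therefore vanishes for some $\ell'>\ell$, and that $w'$ is free. Finally, $m'(R_w)/\beta$ is nondecreasing in $u$, so
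\[
M(w')-M(w)\le\int_0^1\frac{m'(R_w)}{\beta}\,q\,du\le0 .
\]
The first inequality is concavity of $m$, and is strict if $\delta>0$. $\square$

\smallskip
Proposition~\ref{prop:shape} reduces (\ref{eq:j}) to one parameter. For $y\in[y_\sharp,\rho_b)$ let
\begin{equation}\label{eq:My}
M_y:=\frac{\Lambda(f(y))-\Lambda(y)}{\ln f(y)-\ln y},
\end{equation}
and let $K_y$ be the least cost of a trough from $f(y)$ to $y$, which is the value of a convex program. Put $(K_{\rho_b},M_{\rho_b}):=(0,m(\rho_b))$. Then \emph{$j$ is the largest convex nonincreasing function with $j(K_y)\le M_y$ for all $y\in[y_\sharp,\rho_b]$.}

\begin{remark}\label{rem:two}\rm
For $n=2$ the program has a closed form. The cost is affine in $\beta$, and $\int\beta=\int\sigma_0/S_w-\int Z_wS_w'/S_w^2$, so the smallest feasible $Z_w$ is optimal. Every feasible $Z_w$ is at least
\[
\max\Big\{0,\ \int_0^u(\sigma_0-bS_w),\ \int_u^1(aS_w-\sigma_0)\Big\}.
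\]
This maximum therefore vanishes at both ends. Both integrals are concave in $u$, so $a\le\sigma_0/S_w\le b$ at its interior zeros, and it is itself feasible. The optimal trough uses $b$, then $\sigma_0/S_w$, then $a$, where some phases may be empty.
\end{remark}

\subsection{Main Results}

Assumption~\ref{ass:end} is in force in all the statements below.

\begin{theorem}\label{thm:main}
Let $\delta\ge0$ and $c^*>0$. For every responsive protocol,
\[
\lim_{\omega\to0}J(c^*)/\omega=j(c^*),
\]
uniformly in $\theta\in[0,\omega]$ and in the initial state. More precisely, let $\eps>0$.

{\bf(a)} For all small $\omega$, every measurable $\cB:[0,\infty)\to[a,b]$ with $\av{C(\cB)}\le c^*$ gives $\av I\ge\omega(j(c^*)-\eps)$.

{\bf(b)} There is a feedback mechanism that promotes one strategy at a time and does not depend on the protocol, with the following property. For each responsive protocol, and all $\omega$ below a threshold that may depend on the protocol, its rewards are admissible and give $\av I\le\omega(j(c^*)+\eps)$.
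\end{theorem}

\begin{corollary}\label{cor:peak}
Let $\delta>0$ and $c^*>0$.

{\bf(a)} We have $j(c^*)<j^\circ(c^*)\le\lim_{\omega\to0}I^*/\omega$. In particular $j(\tc_1)<m(\rho_a)$, the scaled prevalence under permanent use of the safest strategy.

{\bf(b)} There are $\bar I,\eps_0>0$ such that, for all small $\omega$, every admissible signal with $\limsup_{t\to\infty}I(t)<\bar I$ gives $\av I\ge\omega(j(c^*)+\eps_0)$.
\end{corollary}

The next two theorems involve no limit. Their proofs are in the Appendix.

\begin{theorem}\label{thm:worst}
Fix the model parameters and $c^*>0$. There is a constant $A$ such that, for every responsive protocol and initial state,
\[
J^\circ(c^*)-A\sqrt{\bar\cT}\le J(c^*)\le J^\circ(c^*).
\]
The upper bound is approached by open-loop rewards that do not depend on the protocol. Hence the supremum of $J(c^*)$ over responsive protocols is $J^\circ(c^*)$. Moreover, $J^\circ(c^*)<I^*$ for all $c^*\in(0,\tc_1)\setminus\{\tc_1,\dots,\tc_n\}$.
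\end{theorem}

For $\delta>0$, this theorem and Corollary~\ref{cor:peak}(a) show that the threshold in Theorem~\ref{thm:main}(b) has to depend on the protocol.

\begin{theorem}\label{thm:threshold}
{\bf(a)} If $\delta\le\omega$, every measurable $\cB:[0,\infty)\to[a,b]$ gives $\av I\ge\hat I_a$.

{\bf(b)} For every pair $\delta>\omega>0$ there are $\gamma,a,b$, with $\theta=0$ and $\sigma<a<b$, and a signal $\cB$ with values in $\{a,b\}$, such that the solution starting at $(\hat I_a,\hat R_a)$ has $\av I<\hat I_a$.
\end{theorem}

\section{A LOWER BOUND FOR ALL MECHANISMS}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $-\mu\le0$ be a subgradient of $j$ at $c^*$, and put
\[
L(R,\beta):=m(R)-j(c^*)+\mu\big(C(\beta)-c^*\big).
\]
Since $M(w)\ge j(K(w))$,
\begin{equation}\label{eq:dual}
\int_0^1L(R_w,\beta)\,du\ge0\quad\text{for every wave }w.
\end{equation}
Fix $\eta>0$. By (\ref{eq:avg}), it suffices to prove that, for all small $\omega$, every trajectory satisfies
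\begin{equation}\label{eq:goal}
\liminf_{T\to\infty}\frac1T\int_0^TL(R,\cB)\,dt\ge-2\eta .
\end{equation}
We split the time measure into a part that behaves like a mixture of equilibria and a part that can be cut into approximate waves.

{\bf Step 1: Splitting time.} We have $R>0$ for $t>0$. Define
\[
v:=\ln\frac{I}{\omega m(R)},\qquad\chi:=\min\{1,e^v\},
\]
and $\Gamma_0(R,\beta):=\beta(1-R)-\sigma_0$. Then (\ref{eq:SIRS}) becomes
\begin{gather}
\dot R=\omega R(e^v-1),\qquad\dot v=\Gamma_0(R,\cB)-\Delta,\label{eq:v}\\
\Delta:=\theta+(\cB-\delta)I+\frac{\gamma}{\gamma+\delta R}\,\frac{\dot R}{R}.\nonumber
\end{gather}
If $v\ge\bar v:=\ln(2+b\sigma_0/(\gamma\omega))$, then $\dot v\le-\gamma\omega/\sigma_0$. After shifting the time origin, we may thus assume that $R(0)>0$ and $v\le\bar v$ throughout. From $\dot R/R\ge-\omega$, $R\le1$ and (\ref{eq:avg}),
\begin{equation}\label{eq:var}
\int_0^T\frac{|\dot R|}{R}\,dt\le2\omega T+O(1),\quad\int_0^TI\,dt\le\frac{\omega T}\gamma+O(1),
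\end{equation}
where $O(1)$ means bounded in $T$. We treat $\chi\,dt$ and $(1-\chi)\,dt$ separately.

{\bf Step 2: The part $\chi\,dt$.} Fix $R\in[0,1]$. If $\Gamma_0(R,\beta)=0$ for some $\beta\in[a,b]$, then $(R,R,\beta)$ is a wave, so $L(R,\beta)\ge0$. By the minimax theorem,
\[
\sup_{\pi\in\mathbb R}\ \min_{\beta\in[a,b]}(L+\pi\Gamma_0)\ge0 .
\]
So some $\pi$ makes $L+\pi\Gamma_0>-\eta$ for all $\beta$, at $R$ and at nearby points. A partition of unity gives a smooth function $\pi(R)$, independent of $\omega$, with $L+\pi\Gamma_0\ge-\eta$ on $[0,1]\times[a,b]$.

Let $H(v):=\int_{-\infty}^v\min\{1,e^s\}\,ds$, which lies in $[0,1+\bar v]$. Then
\[
\chi\pi\Gamma_0=\tfrac{d}{dt}\big(\pi H(v)\big)-\pi'\dot RH(v)+\chi\pi\Delta .
\]
By (\ref{eq:var}), there is $A_1$, independent of $\omega$ and of the trajectory, with
\begin{equation}\label{eq:dwell}
\int_0^T\chi\,(L+\eta)\,dt\ge-A_1(1+\bar v)\,\omega T-O(1).
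\end{equation}
Notice that $(1+\bar v)\omega\to0$ as $\omega\to0$.

{\bf Step 3: Falling legs.} A \emph{leg} is a piece of trajectory on which $R$ is strictly monotone and $v$ has finitely many zeros. It is \emph{complete} if $v=0$ at both ends.

Consider a leg on which $R$ falls from $R^+$ to $R^-$. Parameterize it by $u\in[0,1]$ through $R=R^+e^{-\ell u}$. Reading $\cB$ as a function $\beta(u)$ gives a triple $w$. By (\ref{eq:v}),
\begin{equation}\label{eq:clock}
(1-\chi)\,dt=(\ell/\omega)\,du .
\end{equation}
On this leg $I\le\omega/\gamma$, so $|\Delta|\le A_2\omega$ with $A_2:=2+b/\gamma$. The function $E:=\omega(e^v-1-v)\ge0$ satisfies $\dot E=\dot v\dot R/R$, that is, $dE/du=-\ell(\Gamma_0-\Delta)$. Hence
\begin{equation}\label{eq:E}
\big|Z_w(u)-\big(E(u)-E(0)\big)/\ell\big|\le A_2\omega .
\end{equation}
Since $Z_w(1)\le\sigma_0-a+a/\ell$, it follows that
\begin{equation}\label{eq:len}
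(a-\sigma_0-A_2\omega)\,\ell\le a+E(0).
\end{equation}

\emph{Claim.} There is $\nu>0$ such that, if $\omega<\nu$, every complete falling leg with $\Psi(R^+)\ge\Psi(R^-)-\nu$ has $\int_0^1(L+\eta)\,du\ge0$.

Otherwise take counterexamples with $\nu\to0$. They have $E(0)=E(1)=0$, so $Z_w\ge-A_2\omega$ and $|Z_w(1)|\le A_2\omega$. Their lengths $\ell$ are bounded by (\ref{eq:len}), and $R^+\ge\bar R_w\ge\rho_a-o(1)$. A subsequence therefore converges to a wave. By lower semicontinuity this wave has $\int L\le-\eta$, contrary to (\ref{eq:dual}).

{\bf Step 4: Rising legs.} Here $\chi=1$. Let
\[
F:=I-\omega m(R)(1+v)=m(R)E .
\]
Then $0\le F\le I$, and differentiation gives
\[
\dot F=\Gamma\dot\Lambda-\omega v\,\dot m\le\big(b(1-R)-\sigma_0-(b-\delta)F\big)\dot\Lambda .
\]
By (\ref{eq:Psi}), on a rising leg
\begin{equation}\label{eq:rise}
\Psi(R)-Fe^{(b-\delta)\Lambda(R)}\ \text{ is nondecreasing.}
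\end{equation}
In particular, $\Psi$ is at least as large at the top of a complete rising leg as at its bottom.

{\bf Step 5: Cutting out loops.} We show that, for small $\omega$,
\begin{equation}\label{eq:wavepart}
\int_0^T(1-\chi)(L+\eta)\,dt\ge-A_3,
\end{equation}
where $A_3$ depends on neither $T$ nor $\cB$. The left side is continuous in $\cB\in L^1[0,T]$, so we may take $\cB$ to be a polynomial with values in $[a,b]$. Then $v$ is analytic. If $v\equiv0$ there is nothing to prove. Otherwise the trajectory consists of finitely many alternating legs. All except the first and the last are complete, and we call these the interior legs. The \emph{size} of a leg is the length of its range of $R$.

Suppose that, of three consecutive interior legs, the middle one is no larger than the other two. The outer legs have the same direction, and both cover the range of the middle leg. On that range each defines a continuous function $v(R)$, and the two functions have the same sign. One vanishes at one end of the range, and the other at the other end. They therefore agree somewhere, so the trajectory passes twice through the same point $(I,R)$.

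Cut out the part between these two visits. What remains is a trajectory of (\ref{eq:SIRS}) with two fewer legs. The part removed is a closed trajectory. Read cyclically, it consists of one complete rising leg and one complete falling leg with the same range. By Step~4, the Claim and (\ref{eq:clock}), its contribution to (\ref{eq:wavepart}) is nonnegative.

Repeat until no such triple is left. The sizes $s_1,s_2,\ldots\in(0,1]$ of the remaining interior legs then first increase and afterwards decrease, so $\sum_k|s_k-s_{k-1}|\le2$. If interior leg $k\ge2$ is falling, it shares its top with the preceding complete rising leg, and their bottoms differ by $|s_k-s_{k-1}|$. By Step~4,
\[
\Psi(R^+)\ge\Psi(R^-)-\|\Psi'\|_\infty|s_k-s_{k-1}| .
\]
The Claim thus applies to all but at most $3+2\|\Psi'\|_\infty/\nu$ falling legs. Each exceptional leg starts either at the initial state or with $E=0$. By (\ref{eq:clock}) and (\ref{eq:len}), its contribution is bounded independently of $T$ and $\cB$. This proves (\ref{eq:wavepart}).

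Adding (\ref{eq:dwell}) and (\ref{eq:wavepart}) gives (\ref{eq:goal}). Since $C(\cB)\le\tc'x$, the bound applies to all admissible rewards. $\square$

\subsection{Proof of Corollary~\ref{cor:peak}}

(a) As $c^*>0$, a minimizer for $j^\circ(c^*)$ puts positive weight on some $i<n$. The equilibrium wave of this strategy costs at most $\tc_i$ and is neither idle nor free. Proposition~\ref{prop:shape}(ii) lowers its $M$ strictly at no extra cost, so $j<j^\circ$. Concavity of $\hat I_\beta$ gives $J^\circ\le I^*$.

(b) Define $j^-$ as in (\ref{eq:j}), using only waves with $R^+\le\rho_b$. This compact class contains every equilibrium wave and no free wave. An optimal mixture for $j^-(c^*)\le j^\circ(c^*)<m(\rho_b)$ gives weight to a wave that is not idle. So $j^-(c^*)>j(c^*)$ by Proposition~\ref{prop:shape}(ii).

Repeat Steps 1--5 with $j^-$ in place of $j$, adding the hypothesis $R^+\le\rho_b+\nu$ to the Claim. We may assume $I<\bar I$ throughout, also after the polynomial approximation. Each leg to which the Claim is applied starts at the top $R^+$ of a complete rising leg. If $R^+>\rho_b$, that rising leg crosses $\rho_b$, because $\Psi$ decreases strictly on $[\rho_b,1]$. Then (\ref{eq:rise}) gives
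\[
\Psi(R^+)\ge\Psi(\rho_b)-\bar Ie^{(b-\delta)\Lambda(1)} .
\]
For small $\bar I$ this implies $R^+\le\rho_b+\nu$. We conclude that $\av I\ge\omega(j^-(c^*)-2\eta)$, and we take $\eta=\eps_0=(j^-(c^*)-j(c^*))/3$. $\square$

\section{SPECIFYING THE MECHANISM}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(b). Fix a small $\eta\in(0,c^*/4)$, which also serves as the bonus. In the slow time $\tau:=\omega t$ and the variable $z:=-\omega\ln I$, the model is
\begin{subequations}\label{eq:slow}
\begin{align}
dR/d\tau&=-R+(\gamma+\delta R)\,\omega^{-1}e^{-z/\omega},\\
dz/d\tau&=\sigma_0-\cB(1-R)+\theta+(\cB-\delta)e^{-z/\omega}.
\end{align}
\end{subequations}
The \emph{ideal system} omits $\theta$ and the exponential terms. A trough with $\ell>0$ is an ideal trajectory, with $\tau=\ell u$ and $z=\ell Z_w$.

\subsection{Turning a Plan Into Rewards}

A \emph{plan} is a measurable function $\beta(\tau)\in[a,b]$ on a bounded interval. To execute it, divide the interval into slots of slow length $\sqrt\omega$, the last one possibly shorter. In each slot promote $1,\dots,n$ in turn, giving strategy $i$ the slow time $\int_{\rm slot}\xi_i(\beta)\,d\tau$.

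A slot lasts $\omega^{-1/2}$ days. By Assumption~\ref{ass:resp}, $x$ comes and stays within any given distance of the promoted vertex after a number of days that does not depend on $\omega$. Hence, as $\omega\to0$,
\begin{equation}\label{eq:weak}
\sup_\tau\Big|\int_0^\tau\big(x-\xi(\beta)\big)\,ds\Big|\to0,
\end{equation}
uniformly over $x(0)$ and over plans of bounded duration. Moreover, $\cB\to b$ locally uniformly on any open interval where $\beta\equiv b$, and likewise for $a$.

\subsection{A Chain of Troughs Leading to a Free Wave}

Call a trough with $R^-<\rho_b<R^+<1$ \emph{regular} if $Z_w>0$ on $(0,1)$, if $\beta=b$ near both ends, and if $\beta$ stays in a compact subset of $(a,b)$ on $[\frac13,\frac23]$.

\begin{lemma}\label{lem:reg}
If a trough has $R^-<\rho_b<R^+<1$ and $\rho_a<\bar R_w<\rho_b$, then its control is an $L^1$ limit of controls of regular troughs with the same endpoints.
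\end{lemma}

\noindent{\bf Proof:} Take a convex combination of $\beta$ and (\ref{eq:const}), with a small weight on the latter. Now $Z_w>0$ on $(0,1)$, and $\beta$ stays in a compact subset of $(a,b)$. Next set $\beta=b$ on $[0,s]\cup[1-s,1]$, and restore $Z_w(1)=0$ by adding a constant of size $O(s)$ on $[\frac13,\frac23]$. This changes $Z_w$ by $O(s)$ and does not decrease it on $[\frac23,1]$. On the initial interval where $R_w>\rho_b$, $Z_w$ increases strictly under any control. So $Z_w>0$ on $(0,1)$ for small $s$. $\square$

\smallskip
Consequently, every free wave can be replaced by a regular free wave $w$ whose $K$ and $M$ differ from its own by less than $\eta$. In the boundary case $R^-=y_\sharp$, where $\beta\equiv a$, first increase $R^-$ slightly and use (\ref{eq:const}).

We must also reach $w$. Let $y>y_\sharp$ be its lower endpoint, and choose $y_0\in(\max\{y,\rho_a\},\rho_b)$. The \emph{launch trough} runs from $\rho_b$ to $y_0$. Its control is (\ref{eq:const}), changed to $a$ near $u=0$ and to $b$ near $u=1$, with a correction on the middle third. These changes do not decrease $Z$ on the outer thirds, so $Z$ remains positive on $(0,1)$.

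By Proposition~\ref{prop:shape}(i), $\bar R(\cdot)$ maps $[y,y_0]$ into a compact subset of $(\rho_a,\rho_b)$. For a fine enough subdivision $y_0>y_1>\dots>y_N=y$, the profile from $f(y_{k-1})$ to $y_k$ therefore has its mean in $(\rho_a,\rho_b)$. By (\ref{eq:const}) and Lemma~\ref{lem:reg}, it carries a regular trough. The \emph{chain} of $w$ consists of the launch trough, then these $N$ troughs, then $w,w,\dots$. Each trough after the first begins at the image under $f$ of the end of its predecessor.

The \emph{checkpoint} of a trough is its ideal state $(R,z)$ at $u=\frac13$. Around each checkpoint take a small closed disc. For a point $P$ in the disc, define a plan, called a \emph{stage}, as follows. Start at the value of $u$ that matches the $R$-coordinate of $P$. Use the trough's control, plus a constant on $[\frac12,\frac23]$ chosen so that the ideal trajectory from $P$ rejoins the trough at $u=\frac23$. Finish the trough, and follow the next one up to its checkpoint. In the ideal stage, $R$ jumps from $R^-$ to $f(R^-)$ between the two troughs.

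The plan (in $L^1$), its duration and its jump time depend continuously on $P$. We take the discs so small that the control stays in $[a,b]$ and $z>0$ except at the jump. We also require that, in every ideal stage from $w$ to $w$, the averages of $C(\beta)$ and $m(R)$ are within $\eta$ of $K(w)$ and $M(w)$. None of these choices involves the protocol or $\omega$.

\begin{lemma}\label{lem:track}
Fix a responsive protocol and execute a stage from the true state $(R,z)=P$. As $\omega\to0$, the final state tends to the next checkpoint, and the averages of $\tc'x$ and $m(R)$ tend to the ideal averages of $C(\beta)$ and $m(R)$. The convergence is uniform in $P$, $x(0)$ and $\theta$.
\end{lemma}

\noindent{\bf Proof:} By compactness it suffices to consider sequences with $\omega\to0$ along which $P$ converges, and we may pass to subsequences. On a compact interval where the ideal $z$ is positive, convergence of the state at the left end implies uniform convergence. This follows from (\ref{eq:slow}) and (\ref{eq:weak}), since the exponential terms tend to zero there. It remains to cross the jump time $\tau^*$.

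On a fixed neighborhood of $\tau^*$, $\cB\to b$ uniformly. Since $R^-<\rho_b<f(R^-)$, there is $g>0$ such that, during this period, $\Gamma\ge g$ when $(I,R)$ is near $(0,R^-)$, and $\Gamma\le-g$ when $R$ is near $f(R^-)$. Fix a small $s>0$. The constants in $O(s)$ below depend on neither $s$ nor $\omega$.

\emph{Growth.} At slow time $\tau^*-s$ we have $R=R^-+O(s)$, $z=O(s)$ and $I<s$, once $\omega$ is small. While $\Gamma\ge g$ and $I\le s$, we have $dz/d\tau\le-g$ and $\int I\,dt\le s/g$. Hence $I$ reaches $s$ within slow time $O(s)$, and $R=R^-+O(s)$ until then.

\emph{Outbreak.} Consider (\ref{eq:SIRS}) with $\omega=\theta=0$ and $\cB=b$. It conserves $Se^{(b-\delta)\Lambda(R)}$. Since $R$ increases and is bounded, its solution from $(s,R^-+O(s))$ tends to a point $(0,R_\infty)$. Here $R_\infty\ge\rho_b$, for otherwise $I$ would eventually grow. Conservation gives $\Psi(R_\infty)=\Psi(R^-)+O(s)$, so $R_\infty=f(R^-)+O(s)$. By continuous dependence, after a number of days independent of $\omega$, the true state has $I\le s$, $z=o(1)$ and $R=f(R^-)+O(s)$.

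\emph{Decay.} Fix any small $\tau_1>0$, independent of $s$. While $\Gamma\le-g$ we again have $\int I\,dt\le s/g$. So $R$ stays within $O(s)$ of its ideal value up to time $\tau^*+\tau_1$, and $\Gamma\le-g$ persists. By (\ref{eq:slow}), $z$ is then within $O(s)+o(1)$ of its ideal value.

Since $s$ is arbitrary, the state converges at $\tau^*+\tau_1$, and hence at every time other than $\tau^*$. The averages converge by bounded convergence and (\ref{eq:weak}). $\square$

\subsection{The Mechanism and Proof of Theorem~\ref{thm:main}(b)}

A \emph{reset} promotes strategy $n$ until $(I,R)$ lies in the box
\[
\omega^2\le I\le\sqrt\omega,\qquad|R-\rho_b|\le\sqrt\omega .
\]
For small $\omega$ the box is a neighborhood of $(\hat I_b,\hat R_b)$. By (\ref{eq:lyap}) and Assumption~\ref{ass:resp}, every reset ends. For fixed parameters and protocol, its duration is bounded in terms of a positive lower bound on the starting value of $I$.

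After a reset, execute the launch trough up to its checkpoint. Within a bounded number of days, during which $I=O(\sqrt\omega)$, we get $\cB\le(a+b)/2$. Then $\Gamma$ is negative and bounded away from zero for a fixed slow time. The decay step and the first paragraph of the preceding proof show that the final state tends to the checkpoint as $\omega\to0$.

From then on, measure $(R,z)$ at the end of each plan and execute the corresponding stage. If the state lies outside the expected disc, reset. A chain contains finitely many distinct troughs. By Lemma~\ref{lem:track}, this failure never occurs once $\omega$ is below a threshold that depends on the protocol but not on the initial state.

Take an optimal mixture $(\lambda,w,w')$ for $j(c^*-4\eta)$ that uses only free or idle waves, and regularize the free ones. In round $k=1,2,\dots$ the mechanism does the following.
\begin{enumerate}
\item It resets, follows the chain of $w$, and repeats $w$ for slow time $k\lambda$, completing the last stage.
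\item It does the same for $w'$ and slow time $k(1-\lambda)$.
\end{enumerate}
An idle wave is realized by promoting $n$ for its allotted time, just before the next reset. By (\ref{eq:lyap}), the state then spends all but $o(k)$ of that period and the reset near $(\hat I_b,\hat R_b)$, where $m(\hat R_b)\le m(\rho_b)$.

For fixed $\omega$, resets and initial parts of chains take time $o(k)$ in round $k$. Each round is also negligible compared with the time that precedes it. Regularization, the discs and Lemma~\ref{lem:track} each contribute an error of at most $\eta$. Therefore
\begin{gather*}
\av{\tc'x}\le c^*-\eta,\qquad\av{r'x}\le c^*,\\
\av I=\omega\av{m(R)}\le\omega\big(j(c^*-4\eta)+3\eta\big).
\end{gather*}
As $j$ is continuous at $c^*$, a small enough $\eta$ proves (b). Parts (a) and (b) together give the limit. $\square$

\begin{remark}\rm
In the troughs $I$ is exponentially small in $1/\omega$. Theorem~\ref{thm:main} concerns the deterministic model (\ref{eq:SIRS}), which has no imported cases, no random extinction and no extra mortality at high prevalence.
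\end{remark}

\section{USING $j$ AND $J^\circ$ TO MEASURE THE GAIN}

\begin{example}\rm
Take $\gamma=0.1$, $\delta=0.005$, $\vb=(0.15,0.19)$, $c=(0.2,0)$ and $c^*=0.1$, as in~\cite[Example~1]{CML}, and let $\omega\to0$. Then $I^*/\omega\to3.75$ and $j^\circ(c^*)\approx3.67$. The free wave with $y=0.185$ has $f(y)\approx0.648$. By Remark~\ref{rem:two}, it uses $b$ for about the first half of the trough and $a$ for the rest. This gives $K_y\approx0.10$ and $M_y\approx3.62$. The two transmission rates are close, and the gain is modest.
\end{example}

\begin{example}\rm
Let $n=2$ and $\delta=0$, so that $\hat I_\beta$ is proportional to $1-\sigma/\beta$. For $a=1.2\sigma$, $b=4\sigma$ and $c^*=\tc_1/2$, we get $J^\circ/I^*=143/192\approx0.74$ at every $\omega$. If $a\downarrow\sigma$ with $\beta^*$ fixed, then $J^\circ/I^*\to\beta^*/b$. So the best equilibrium can be worse than the optimum by an arbitrarily large factor. By continuity the same is true with small $\delta>0$.
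\end{example}

For $\delta>0$, the largest limiting gain over permanent use of the safest strategy can also be found. If $R\ge R^-$, then
\[
\gamma(\gamma+\delta R)\le(\gamma+\delta R^-)\big(\gamma+\delta(R-R^-)\big).
\]
Hence every free wave satisfies
\[
M(w)=\frac{\bar R_w}{R^+-R^-}\int_{R^-}^{R^+}\!\frac{dR}{\gamma+\delta R}\ge\gamma\Lambda(1)\,m(\bar R_w).
\]
The idle wave obeys the same bound because $\gamma\Lambda(1)\le1$. Therefore
\begin{equation}
\frac\gamma\delta\ln\Big(1+\frac\delta\gamma\Big)\le\frac{j(\tc_1)}{m(\rho_a)}<1 .
\end{equation}
The left side is the best possible constant. Indeed, for the wave with $y=y_\sharp$, the ratio $M_y/m(\rho_a)$ tends to $\gamma\Lambda(f(0))/f(0)$ as $a\downarrow\sigma_0$, and $f(0)\to1$ as $b\to\infty$. When $\delta=\gamma$ the constant is $\ln2$, a reduction of about $31\%$ in the per-capita disease death rate.

\section*{APPENDIX}

\noindent{\bf Proof of Theorem~\ref{thm:worst}:} Let $\bar x$ attain $J^\circ(c^*-\eta)$, where $0<\eta<c^*$. In round $k$, promote each strategy $i$ for $k\bar x_i$ days with bonus $\eta$. Let $\beta(t)$ be the rate of the strategy being promoted. By Assumption~\ref{ass:resp}, the time average of $x$ tends to $\bar x$, and $\av{|\cB-\beta|}=0$. In particular, the rewards are admissible.

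Integrate (\ref{eq:lyap}) for $V_{\beta(t)}$. There are $O(\sqrt T)$ switches up to time $T$. Each changes $V_{\beta(t)}$ by a bounded amount, because the terms $-\ln I$ cancel. Hence $\av{(I-\hat I_{\beta(t)})^2}=0$, and $\av I=J^\circ(c^*-\eta)$. Letting $\eta\to0$ gives the upper bound.

For the lower bound, any rewards give $|\dot\cB|\le nb\bar\cT$. Apply (\ref{eq:lyap}) with $\beta=\cB(t)$ and use the bound on $\partial_\beta V_\beta$. This yields $\av{(I-\hat I_\cB)^2}\le A^2\bar\cT$ for a constant $A$. By concavity, $\hat I_\cB\ge\sum_ix_i\hat I_{\vb_i}$. For admissible rewards, every limit point of the time averages of $x$ is feasible in (\ref{eq:Jo}). The Cauchy--Schwarz inequality now gives the lower bound. Smith's protocols with $\bar\cT\to0$ show that the supremum is $J^\circ(c^*)$.

Finally, for the stated budgets $\tc'x^*=c^*$, so $x^*$ is not a vertex. Strict concavity gives $J^\circ(c^*)\le\sum_ix_i^*\hat I_{\vb_i}<I^*$. $\square$

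\medskip
\noindent{\bf Proof of Theorem~\ref{thm:threshold}:} (a) The function
\[
W:=\delta I-\omega\ln I+aR\ge0
\]
satisfies
\begin{gather}
\dot W=Q(I)-(\omega-\delta I)(\cB-a)S,\label{eq:W}\\
Q(I):=a\gamma I-(\omega-\delta I)\big(a-\sigma-(a-\delta)I\big).\nonumber
\end{gather}
The polynomial $Q$ is concave, $Q(\hat I_a)=0$, and
\[
Q'(\hat I_a)=a\gamma+a\delta\hat R_a+(a-\delta)(\omega-\delta\hat I_a)>0 .
\]
If $\delta\le\omega$, then $\dot W\le Q'(\hat I_a)(I-\hat I_a)$. Averaging proves (a).

(b) Let $\theta=0$, $a=\delta+\sqrt\gamma$ and $b=2\delta$, with $\gamma$ small. Put
\[
I_0:=\omega/\delta<1,\quad R_1:=\tfrac14(1-I_0),\quad\alpha:=\tfrac13\delta R_1e^{-\omega}.
\]
From $Q(\hat I_a)=0$ and $\hat I_a<I_0$ we get $\hat I_a\to I_0$ and $\hat R_a\to0$ as $\gamma\to0$. We alternate two phases. All implied constants are independent of $\gamma$ and of the number of phases already completed.

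\emph{Phase 1} starts with $R<R_1$ and $\ln I=O(1)$. It uses $\cB=b$ until $R\ge R_1$ and $I\le I_0e^\alpha$. Here $\Gamma=\delta(1-I-2R)-\gamma$, and (\ref{eq:avg}) gives $\int_0^tI\le I_0t+\Lambda(1)$. So, while $R\le R_1$,
\[
\ln\frac{I(t)}{I(0)}\ge(2\delta R_1-\gamma)t-\ln\Big(1+\frac\delta\gamma\Big).
\]
Thus $R$ reaches $R_1$ within $O(\ln\frac1\gamma)$ days. At that moment $\dot R\ge0$, so $I\ge\omega m(R_1)\ge I_0/2$. Afterwards $\dot R/R\ge\omega(e^\alpha-1)$ as long as $I>I_0e^\alpha$, which can last only $O(1)$ days. The phase ends with $I\ge I_0/2$.

\emph{Phase 2} uses $\cB=a$ for $\alpha/\sqrt\gamma$ days. Here $\Gamma\le\sqrt\gamma-\delta R$, and $R\ge R_1e^{-\omega}$ during the first day. After that day, $I\le I_0e^{\alpha+\alpha-3\alpha}=I_0e^{-\alpha}$. Consequently $\dot R\le\gamma-\omega(1-e^{-\alpha})R$, and the phase ends with $R<R_1$. Since $|Q|=O(\sqrt\gamma)$ on $[0,1]$, (\ref{eq:W}) shows that $W$, and hence $\ln I$, is still $O(1)$. Phase 1 can therefore start again.

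It follows that $\av I\le I_0e^{-\alpha}+O(\sqrt\gamma\ln\frac1\gamma)$, which is less than $\hat I_a$ for small $\gamma$. $\square$

\end{document}
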